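# Perfect Privacy of Dependent Users Without Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependency between users helps an adversary match anonymized data traces to their owners. The known remedy requires dependent users to disclose their data to each other and to add noise that does not vanish. We show that both costs can be avoided. We consider $n$ users in independent groups of a fixed size $s$, with $r$-valued data that are i.i.d. over time. The joint distribution of each group is drawn from a density bounded above and below, and is known to the adversary. We construct one causal obfuscation mechanism that every user runs alone. It needs a common clock, but no communication, shared key, or knowledge of any distribution. With anonymization, it gives all users perfect privacy for traces of any length, at noise level $n^{-\beta}$ for any $\beta<1/D^\star$. Here $D^\star$ is an integer computable from $r$ and $s$; it equals $8$ for binary data and groups of three. The exponent is optimal among all independent mechanisms, even those that know every distribution. More generally, we determine the boundary of perfect privacy in terms of the exponents of the trace length and the noise level. Memory is essential: for $s\ge3$ and polynomially long traces of sufficient degree, randomly chosen memoryless channels with vanishing noise give no privacy.

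## I. Introduction

Removing the names from data traces does not protect their owners, because the statistics of a trace can be compared with a user's past behavior [4]. Montazeri et al. [3] introduced *perfect privacy* against this attack: the information that the released traces carry about a user's data point must vanish as the number of users $n$ grows. For independent users with $r$-valued i.i.d. data, Takbiri et al. [2] showed that a noise level just above $n^{-1/(r-1)}$ suffices, however long the traces are.

Takbiri, Houmansadr, Goeckel, and Pishro-Nik [1], [5] then showed that dependency makes the attack much stronger. The adversary can discover which traces belong together and match entire groups. Knowledge of the correlations helps further [6], and the attack also works from finite training data [7]. Since independent noise leaves the association graph intact, [1] argues that independent obfuscation is insufficient and proposes joint obfuscation. For binary data and groups of at most two users, this achieves perfect privacy [1, Theorem 5]. As [1, Discussion 8] points out, the method has two costs: its noise does not vanish, and associated users must trust each other with their data.

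We ask whether dependent users can protect themselves while acting alone, and how much noise this takes. We answer both questions for groups of any fixed size, against an adversary who knows the entire joint distribution of each group. Our mechanism leaves the association graph visible and makes many groups indistinguishable from one another.

The difficulty is a shortage of parameters. A joint distribution has $r^s-1$ parameters, while $s$ memoryless channels have only $sr(r-1)$. For $s\ge3$, some statistics of the group therefore survive such channels. To obtain the missing parameters, each user withholds a vanishing fraction of their samples and uses them to steer the noise added to the others. The withheld samples are dependent across the group, so the noise is dependent too. We arrange this so that the group appears to have used a secret joint memoryless channel, with an error that does not grow with time.

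A related subject is non-interactive simulation, in which separated parties turn one joint distribution into another [9], [10]. Sources with full support yield no common random bits [8], [9], so our users cannot extract a key and imitate joint obfuscation. Berg et al. [11] study when two such parties can do more than apply symbol-by-symbol channels. Our problem differs in that a few samples may be discarded, while each output must stay close to its input. Hiding the parameters of a distribution has also been studied for a single data holder [12].

We use several classical ideas. Differences of sample pairs are von Neumann's device [13], and our allocation of withheld samples is a parking scheme [14]. The positivity proof is an induction of the kind used for polymer models and the Lovász local lemma [15]. The converse uses hypercontractivity [16], [10], and our volume estimate is an elementary analogue of the ball–box theorem [17].

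Section II gives the model, and Section III defines the threshold. Section IV proves achievability and Section V the converse. Section VI shows that memory is needed, and Section VII concludes.

### A. Summary of the Results

Let each trace have length $m=n^{\mu}$ and let the noise level be $a_n=n^{-\beta}$. Section III defines integers $d_j$, depending only on $r$ and $s$. They count the directions in which the joint distribution moves only if at least $j$ users alter their data at the same time, and for which $j$ users suffice. Put

$$\Psi(\beta,\mu)=\sum_{j=1}^{s} d_j\min\{j\beta,\mu/2\},\qquad D^\star=\sum_{j=1}^s j\,d_j .$$

For the model of Section II we prove the following.

- If $\Psi(\beta,\mu)<1$, one causal mechanism, run independently by all users, gives perfect privacy (Theorem 1).
- If $\Psi(\beta,\mu)>1$, every independent mechanism exposes a constant fraction of the users (Theorem 2).
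- If $s\ge3$ and $\mu>2/(r^s-1-sr(r-1))$, random memoryless channels give no privacy, however slowly their noise vanishes (Theorem 3).

When the trace length is unrestricted, the critical noise level is thus $n^{-1/D^\star}$.

**Table I.** Critical noise level of independent obfuscation for unrestricted trace length.

| Group size | $D^\star$ | Noise level for $r=2$ |
|---|---|---|
| $s=1$ (from [2]) | $r-1$ | $n^{-1}$ |
| $s=2$ | $r^2-1$ | $n^{-1/3}$ |
| $s=3$ | $2r^3-3r^2+3r-2$ | $n^{-1/8}$ |
| $s=4$ | $2r^4-4r^2+4r-2$ | $n^{-1/22}$ |

## II. Framework

The integers $r,s\ge2$ are fixed, and $n\to\infty$ through multiples of $s$. We write $[k]=\{1,\dots,k\}$ and $D=r^s-1$. Positive constants $c,C$ may depend on fixed parameters, but not on $n$ or $m$. The *type* of a sequence is its empirical distribution.

**Data Points Model:** User $u$ has a trace $\mathbf X_u=(X_u(1),\dots,X_u(m))$ with values in $\mathcal X=\{0,\dots,r-1\}$, where $m=m(n)$. The users form $n/s$ groups of size $s$. Group $i$ has a joint distribution $P_i$ on $\mathcal X^s$. The $P_i$ are drawn independently from a density on the $D$-dimensional simplex that lies between constants $\delta_1,\delta_2>0$. Given $\mathbf P=(P_i)_i$, the groups are independent, and the data of group $i$ are i.i.d. over time with law $P_i$.

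**Association Graph:** Two users are adjacent if their data are dependent given $\mathbf P$. Almost surely, this graph is a disjoint union of cliques of size $s$.

**Obfuscation Model:** User $u$ reports a trace $\mathbf Z_u\in\mathcal X^m$. The obfuscation is *independent* if each $\mathbf Z_u$ is generated from $\mathbf X_u$ with private randomness. The channel may have arbitrary memory, and may depend on $u$, $n$, and $\mathbf P$. The noise level is

$$a_n=\frac1{nm}\sum_{u,k}\mathbb P\big(Z_u(k)\ne X_u(k)\big).$$

An independent mechanism is *oblivious* if all users employ the same channel, and this channel does not depend on $\mathbf P$, its density, or the membership of the groups. It is *causal* if $Z_u(k)$ can be generated at time $k$.

**Anonymization Model:** The released traces are $\mathbf Y_{\Pi(u)}=\mathbf Z_u$, where $\Pi$ is an independent uniform permutation of the users. We write $\mathbf Y$ for all of them.

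**Adversary Model:** The adversary sees $\mathbf Y$ and knows the groups, $\mathbf P$, and the mechanisms. The permutation and the users' private randomness are unknown.

We use the privacy notions of [1]–[3], with the adversary's knowledge made explicit.

**Definition 1.** The users have *perfect privacy* if $\max_{u,\,k\le m}\mathbb I(X_u(k);\mathbf Y\mid\mathbf P)\to0$.

**Definition 2.** User $u$ has *no privacy* at time $k$ if the adversary can estimate $X_u(k)$ with error probability tending to zero.

**Discussion 1:** The adversary of [1] knows only the graph and the marginal distributions. The law of $X_u(k)$ depends on $\mathbf P$ only through its marginal. By the chain rule, the information leaked to that adversary is therefore at most $\mathbb I(X_u(k);\mathbf Y\mid\mathbf P)$. Hence Theorem 1 also holds against the adversary of [1]. Theorems 2 and 3 use knowledge of the joint distributions.

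## III. Impact of Simultaneous Changes on a Joint Distribution

Distributions are column vectors, and channels are matrices acting on them from the left. Let $e_x$ be the point mass at $x$, and let $H$ be the $D$-dimensional space of vectors on $\mathcal X^s$ with zero sum.

An *edit* is a matrix $M_{xy}=(e_y-e_x)e_x^{\mathsf T}$ with $x\ne y$. The edits form a basis of the $r\times r$ matrices with zero column sums. A *move* $g$ consists of a nonempty support $S_g\subseteq[s]$ and an edit $M_{x_uy_u}$ for each $u\in S_g$. Its order is $|g|=|S_g|$. Let $M^g$ be the tensor product of these edits, with the identity in the other coordinates. The matrices $I$ and $M^g$ are linearly independent. For $A=S_g$,

$$M^gP=\bigotimes_{u\in A}(e_{y_u}-e_{x_u})\otimes P(x_A,\cdot)\in H. \tag{1}$$

Define

$$V_j(P)=\operatorname{span}\{M^gP:|g|\le j\},\qquad v_j=\max_P\dim V_j(P),\qquad d_j=v_j-v_{j-1},$$

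with $v_0=0$. Each $v_j$ is the generic rank of an explicit matrix whose entries are linear in $P$. Also put

$$\rho_{uv}(P)=2\operatorname{Cov}_P\big(\mathbf 1\{X_u=0\},\mathbf 1\{X_v=0\}\big).$$

Call $P$ *generic* if its entries are positive, all $\rho_{uv}(P)$ are nonzero, and $\dim V_j(P)=v_j$ for all $j$. These conditions fail only on the zero set of a nonzero polynomial, so almost every $P$ is generic.

**Lemma 1.** We have $v_j=D$ for $j\ge s/2$. If $s\ge3$, then $v_1=sr(r-1)<D$. Consequently $D^\star=D$ for $s=2$, $D^\star=2D-sr(r-1)$ for $s\in\{3,4\}$, and $D<D^\star\le\lceil s/2\rceil D$ for all $s\ge3$.

*Proof.* Let $H_0$ be the zero-sum subspace of $\mathbb R^r$. Then $H$ is the direct sum of the spaces $H_A=H_0^{\otimes A}\otimes e_0^{\otimes A^c}$ over nonempty $A\subseteq[s]$. By (1), the vectors $M^gP$ with $S_g=A$ span

$$H_0^{\otimes A}\otimes\operatorname{span}\{P(x_A,\cdot):x_A\in\mathcal X^A\}.$$

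If $|A|=j\ge s/2$, the second factor is the whole space for almost every $P$. Hence $H_B\subseteq V_j(P)$ whenever $|B|\ge j$. Now let $|A|<j$ and $z\in H_0^{\otimes A}$. The vector $z\otimes P_{A^c}$, where $P_{A^c}$ is the marginal, lies in $V_j(P)$. It differs from $z\otimes e_0^{\otimes A^c}$ by an element of $\bigoplus_{B\supsetneq A}H_B$. Downward induction on $|A|$ gives $V_j(P)=H$.

For $s\ge3$, take $P$ uniform on the constant strings. For each of the $sr(r-1)$ moves of order one, $M^gP$ is nonzero at exactly one nonconstant string, and these strings are distinct. So the vectors are independent. Finally, $1+r+\dots+r^{s-1}>sr$ for $s\geq3$. ∎

For a matrix $N=\sum_g\eta_gM^g$, define $\|N\|_\lambda=\sum_g|\eta_g|\lambda^{-|g|}$. Both directions of our result are governed by the symmetric convex set

$$\mathcal K_P(\lambda,\nu)=\{NP+z:\ \|N\|_\lambda\le1,\ z\in H,\ \|z\|_1\le\nu\}.$$

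Here $\lambda$ represents the noise and $\nu$ the sampling error.

**Lemma 2.** Let $0<\lambda\le1/2$ and $0<\nu\le1$.

(a) The span of the $M^g$ is closed under multiplication, and $\|NN'\|_\lambda\le\|N\|_\lambda\|N'\|_\lambda$.

(b) For generic $P$, the volume of $\mathcal K_P(\lambda,\nu)$ lies between $c(P)$ and $C$ times $\prod_j\max\{\lambda^j,\nu\}^{d_j}$. The constant $C$ does not depend on $P$.

(c) If $\lambda\le1/4$ and $P+\mathcal K_P(\lambda,\nu)$ meets $P'+\mathcal K_{P'}(\lambda,\nu)$, then $P'\in P+C\mathcal K_P(\lambda,\nu)$.

*Proof.* (a) With the convention $M_{xx}=0$, the product $M_{xy}M_{x'y'}$ is $0$ or $\pm(M_{x'y}-M_{x'x})$. Let $q=|S_g\cap S_{g'}|$. Then $M^gM^{g'}$ is a signed sum of at most $2^q$ move matrices of order $|g|+|g'|-q$. Its norm is at most $(2\lambda)^q\lambda^{-|g|-|g'|}$.

(b) Choose an orthonormal basis of $H$ with $d_j$ vectors of *level* $j$, lying in $V_j(P)$ and orthogonal to $V_{j-1}(P)$. Moves of order below $j$ do not contribute at level $j$. So the level-$j$ coordinates of points of $\mathcal K_P$ are $O(\lambda^j+\nu)$, which gives the upper bound. Each level-$j$ basis vector is a fixed combination of vectors $M^gP$ with $|g|\le j$. Thus $\mathcal K_P$ contains its multiples by $\pm c(P)\max\{\lambda^j,\nu\}$. Their convex hull gives the lower bound.

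(c) Suppose $(I+N)P+z=(I+N')P'+z'$. Since $\|N\|_{2\lambda},\|N'\|_{2\lambda}\le1/2$, part (a) shows that the Neumann series for $(I+N')^{-1}$ converges. This inverse is bounded and preserves $H$. We obtain

$$P'=P+N''P+(I+N')^{-1}(z-z'),\qquad N''=(I+N')^{-1}(N-N').$$

Here $\|N''\|_\lambda\le2^s\|N''\|_{2\lambda}\le2^{s+1}$. ∎

## IV. Achieving Perfect Privacy Using Independent Obfuscation

The idea is easiest to see for two users. Suppose they hold hidden variables $\xi_1,\xi_2$ with mean zero and $\mathbb E\xi_1\xi_2=\rho$. If user $u$ applies $I+\theta\xi_uM_u$ to a data point, the average effect is $I+\theta^2\rho\,M_1\otimes M_2$. This is a joint move.

Using fresh hidden samples for every data point would consume most of the trace. Instead, we expand the product over time as a sum over sets of edited times, and give each set its own product of a few hidden variables. The resulting matrix has negative entries. A small amount of added noise turns it into a valid channel.

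### A. The Mechanism

The parameters are a block length $\ell=\ell(n)$ and a constant integer $w$. There are $K=\lceil\log n\rceil$ *colors*. A *colored move* is defined like a move, except that its support is a set of at most $s$ colors. Let $G=O(\log^s n)$ be the number of colored moves, and set

$$h=\lceil(6\ell)^{1/w}\rceil,\qquad \theta=\frac1{r\ell G\log n}.$$

User $u$ privately draws a uniform color $\chi_u$ and, for each colored move $g$, an independent number $\theta_{u,g}$ uniform on $[0,\theta]$. These are drawn once.

**Schedule:** The first $\ell$ data points are reported unchanged. The remaining time is divided into blocks $b=1,2,\dots$. Each block consists of $L$ *key slots* followed by $\ell$ *data slots*. In a key slot, every user reports $0$.

Two key slots $k,k'$ of block $b$ are reserved for each colored move $g$, each pair of colors in $S_g$, and each index $\alpha=(b,i,j)$ with $i\in[w]$ and $j\in[h]$. All reserved slots are distinct, and $L\le Gs^2wh$. If the pair of colors is $\{\chi_u,\chi\}$, user $u$ computes the *sign*

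$$\xi_u(g,\chi,\alpha)=\mathbf 1\{X_u(k)=0\}-\mathbf 1\{X_u(k')=0\}.$$

We describe the mechanism on $B$ blocks. Lemma 4 will show that $B$ need not be known.

**Clusters:** A set $T$ of data slots is *admissible* if, for every $b$, at most $b$ of its elements lie in blocks $1,\dots,b$. Subsets of admissible sets are admissible.

Let $T$ be admissible and nonempty, and let $b$ be the last block that meets it. Take the least $t\ge1$ such that the blocks $J=\{b-t+1,\dots,b\}$ contain at most $t$ elements of $T$. Admissibility gives $t\le b$. By minimality, $J$ contains exactly $t$ elements, and

$$\text{for each } j\le t,\text{ the first } j \text{ blocks of } J \text{ contain at most } j \text{ elements of } T. \tag{2}$$

Call $J$ the *last cluster* of $T$. Repeating the procedure on the elements before $J$ divides $T$ into clusters. We identify $J$ with its set of data slots.

**Lemma 3.** There is an injective map $\phi$ from admissible sets to sets of indices $\alpha=(b,i,j)$ with the following properties.

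(a) $|\phi(T)|=w|T|$.

(b) $\phi(T)$ involves no block after the last block that meets $T$.

(c) If $J$ is the last cluster of $T$ and $T'\subseteq T$, then $\phi(T')$ is the disjoint union of $\phi(T'\cap J)$ and $\phi(T'\setminus J)$.

*Proof.* A cluster of $t$ blocks has at most $\binom{t\ell}{t}\le(3\ell)^t$ possible contents. Encode the content by a fixed injection into $[3\ell]^t$, placing one letter on each block of the cluster. Add to each letter a bit that marks the last block of the cluster. Identify the resulting $6\ell$ letters with distinct words in $[h]^w$. A letter $(j_1,\dots,j_w)$ on block $b$ contributes the indices $(b,i,j_i)$, $i\in[w]$, to $\phi(T)$.

The lettered blocks and the marks determine the clusters, and the letters determine their contents. So $\phi$ is injective, and (a) and (b) are immediate. By (2), a cluster of $T'$ that ends in $J$ is contained in $J$. Hence the clusters of $T'$ are those of $T'\cap J$ together with those of $T'\setminus J$, which gives (c). ∎

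**Patterns:** A *pattern* $\mathbf T$ of user $u$ is a family of disjoint sets $T_g$ of data slots whose union $T$ is admissible. The family is indexed by the colored moves $g$ with $\chi_u\in S_g$. Its weight is

$$F_u(\mathbf T)=\prod_g\Big(\theta_{u,g}^{|T_g|}\prod_{\chi\in S_g\setminus\{\chi_u\}}\ \prod_{\alpha\in\phi(T_g)}\xi_u(g,\chi,\alpha)\Big),$$

so $|F_u(\mathbf T)|\le\theta^{|T|}$. Let $M_u^{\mathbf T}$ be the following tensor product over the data slots. At a slot of $T_g$, its factor is the edit that $g$ assigns to $\chi_u$. Elsewhere its factor is the identity.

**Smoothing:** Let $U_k$ be the channel that replaces slot $k$ by a uniform symbol. Let $R_b$ be the average of $U_k$ over the data slots of block $b$, and put

$$\Omega_b=\sum_{j\ge0}2^{-j-1}R_b^{\,j},\qquad \Omega=\bigotimes_b\Omega_b .$$

Thus $\Omega_b$ resamples a random slot a geometric number of times, with mean one.

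Given the private variables and the contents of the key slots, user $u$ passes the data slots through

$$W_u=\Omega\sum_{\mathbf T}F_u(\mathbf T)\,M_u^{\mathbf T}. \tag{3}$$

### B. Properties of the Mechanism

**Lemma 4.** For large $n$ and every $B$, the matrix $W_u$ is a channel. The mechanism is causal and does not depend on $B$. For every $m$, its noise level is at most $(L+2)/\ell$.

*Proof.* The columns of $M_u^{\mathbf T}$ sum to zero unless $T$ is empty. So the columns of $W_u$ sum to one, and we must show that its entries are nonnegative. Inequalities and absolute values of matrices are entrywise below.

An edit at slot $k$ is bounded in absolute value by $rU_k$. Sum over all ways of choosing $t$ data slots in block $b$ and labeling them with colored moves. Since $\Omega_bR_b^t\le2^t\Omega_b$,

$$\theta^t\sum|\Omega_bM_u^{\mathbf T}|\le\Omega_b(\theta Gr\ell R_b)^t\le\eta^t\Omega_b,\qquad \eta=\frac2{\log n}. \tag{4}$$

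Fix an input $x$ and an output $z$. All entries of $\Omega$ are positive. Restrict the sum in (3) to patterns in blocks $1,\dots,b$, and let $\Xi_b$ be the resulting $(z,x)$ entry divided by $\Omega(z\mid x)$. Then $\Xi_0=1$.

Consider a pattern whose union has last cluster $J=\{b-t+1,\dots,b\}$. It consists of a pattern whose only cluster is $J$ and a pattern in blocks $1,\dots,b-t$. By (2), any two such parts can be combined. The weights factor by Lemma 3(c), and the matrices factor over blocks. Therefore

$$\Xi_b=\Xi_{b-1}+\sum_{t=1}^b\omega_{b,t}\,\Xi_{b-t},$$

where $\omega_{b,t}$ is the normalized contribution of the patterns whose only cluster is $J$. There are at most $4^t$ ways to write $t$ as an ordered sum of $t$ nonnegative block counts. So (4) gives $|\omega_{b,t}|\le(4\eta)^t$.

We claim that $\Xi_b\ge\Xi_{b-1}/2>0$ when $\eta\le1/16$. By induction, $0<\Xi_{b-t}\le2^{t-1}\Xi_{b-1}$. Hence

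$$\Big|\frac{\Xi_b}{\Xi_{b-1}}-1\Big|\le\frac12\sum_{t\ge1}(8\eta)^t\le\frac12 .$$

This proves the claim, and $W_u(z\mid x)=\Xi_B\,\Omega(z\mid x)>0$.

For causality, note that $\Omega$ is a fixed mixture of product channels. Summing (3) over the outputs after time $k$ therefore removes every pattern with a slot after $k$. By Lemma 3(b), the remaining terms use only key slots before $k$. So the law of the first $k$ outputs depends only on the first $k$ inputs, and not on $B$. The user can draw each output from its conditional law given the earlier ones.

Similarly, summing over all outputs except data slot $k$ leaves only the patterns with $T\subseteq\{k\}$. That slot is changed with probability at most $1/\ell+G\theta\le2/\ell$. Because of the initial segment, the first $m$ times meet at most $m/\ell$ blocks. The noise bound follows. ∎

Now consider a group with law $P$ whose members have distinct colors. The colored moves that use only these colors correspond exactly to the moves on $[s]$. Define

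$$\gamma_g=\prod_{u\in S_g}\theta_{u,g}\prod_{\{u,v\}\subseteq S_g}\rho_{uv}(P)^w,\qquad \Gamma_P=\sum_{\mathcal F}\prod_{g\in\mathcal F}\gamma_gM^g. \tag{5}$$

The sum is over all families $\mathcal F$ of moves with pairwise disjoint supports. The empty family contributes $I$.

**Lemma 5.** Fix distinct colors and the numbers $\theta_{u,g}$, and suppose that $Q=\Gamma_PP$ is nonnegative. Then the joint law of the group's reports in the data slots is within $\ell_1$ distance $O(\ell^2\theta^2)$ of $\Omega^{\otimes s}Q^{\otimes B\ell}$. The bound is uniform in $B$.

*Proof.* The key slots are independent of the data slots. So the law in question is

$$\Omega^{\otimes s}\sum_{\mathbf T_1,\dots,\mathbf T_s}\mathbb E\Big[\prod_uF_u(\mathbf T_u)\Big]\Big(\bigotimes_uM_u^{\mathbf T_u}\Big)P^{\otimes B\ell}. \tag{6}$$

Different reserved pairs of key slots are independent. Each pair is used by at most two members, and at most once by each. A sign used alone has mean zero. The two signs of users $u$ and $v$ on the same pair have product with mean $\rho_{uv}(P)$.

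Since $\phi$ is injective, the expectation in (6) vanishes unless two conditions hold for each colored move $g$:

- If some color of $S_g$ is absent from the group, every member's set $T_g$ is empty.
- Otherwise, all members involved in $g$ have the same set $T_g$.

When they hold, the expectation equals $\prod_g\gamma_g^{|T_g|}$ by Lemma 3(a).

The surviving terms thus assign a family $\mathcal F_k$ to every data slot $k$, subject to one restriction: the set of slots involving any one member must be admissible. Without this restriction, the sum would be exactly $Q^{\otimes B\ell}$.

Sort the missing terms by the first block $b$ at which admissibility fails. This condition involves only blocks $1,\dots,b$. The later slots can therefore be summed freely. They contribute a tensor power of the probability vector $Q$, which has norm one. In the first $b$ blocks, more than $b$ slots carry a nonempty family. Put

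$$\zeta=\sum_{\mathcal F\ne\emptyset}\Big\|\Big(\prod_{g\in\mathcal F}\gamma_gM^g\Big)P\Big\|_1=O(\theta).$$

The sum of the missing terms has norm at most

$$\sum_{b\ge1}\sum_{t>b}\binom{b\ell}{t}\zeta^t\le\sum_{b\ge1}\sum_{t>b}(3\ell\zeta)^t=O(\ell^2\theta^2).$$

Applying the channel $\Omega^{\otimes s}$ does not increase this norm. ∎

### C. Perfect Privacy

**Theorem 1.** For the model of Section II, let $\beta>0$ and $\mu\in(0,\infty]$. Suppose that

- $m\le n^\mu$, with $m$ arbitrary if $\mu=\infty$;
- $\Psi(\beta,\mu)<1$.

Then there is an oblivious causal mechanism, with $a_n\le n^{-\beta}$ for large $n$, under which the users have perfect privacy.

**Discussion 2:** For $\mu=\infty$, the condition reads $\beta<1/D^\star$. Since the mechanism does not depend on $m$, pseudonyms never need to be changed.

*Proof.* Choose $\beta'>\beta$ with $\Psi(\beta',\mu)<1$, and choose $w$ with $\beta'(1-1/w)>\beta$. Take $\ell=\lceil n^{\beta'}\rceil$. By Lemma 4, the noise level is at most $n^{-\beta'(1-1/w)+o(1)}\le n^{-\beta}$. Also, $\theta=n^{-\beta'-o(1)}$ and $\ell\theta\to0$.

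Let $\Lambda_P$ be the law of the $s$ reported traces of a group with distribution $P$, averaged over all private randomness. Condition on $P_1=P$, with $P$ generic. Put

$$\tau=\frac1{\log n},\qquad \mathcal B_n=P+\tau\,\mathcal K_P(\theta,m^{-1/2}).$$

These sets shrink to $P$, so they lie inside the simplex for large $n$. Constants in this proof may depend on $P$.

**First step: Groups with distributions in $\mathcal B_n$ are indistinguishable.** We show that

$$\epsilon_n=\sup_{P'\in\mathcal B_n}d_{\mathrm{TV}}(\Lambda_P,\Lambda_{P'})\to0. \tag{7}$$

Write $P'=P''+z$, where $P''=(I+N)P$, $\|N\|_\theta\le\tau$, and $\|z\|_1\le\tau m^{-1/2}$. The relative entropy between $m$ samples of $P'$ and of $P''$ is $O(m\|z\|_1^2)=O(\tau^2)$. Pinsker's inequality and data processing give $d_{\mathrm{TV}}(\Lambda_{P'},\Lambda_{P''})=O(\tau)$.

It remains to compare $P''$ with $P$. The initial segment is independent of the rest and contributes at most $\ell\|P''-P\|_1=O(\ell\theta)$. The colors are distinct with probability at least $1-s^2/K$. Both $\Gamma_P$ and $\Gamma_{P''}$ equal $I+O(\theta)$, so Lemma 5 applies for large $n$.

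Up to $o(1)$, the data slots are thus generated by one and the same procedure: take a random matrix $\Gamma$, draw i.i.d. samples from $\Gamma P$, and smooth them. In one case $\Gamma=\Gamma_P$, and in the other $\Gamma=\Gamma_{P''}(I+N)$. It suffices to show that these two random matrices are close in total variation.

Give the matrix $I+\sum_g\eta_gM^g$ the coordinates $y_g=\eta_g/\theta^{|g|}$. The variables $\tilde\gamma_g=\gamma_g/\theta^{|g|}$ are independent. Each is a nonzero constant times a product of uniform variables on $[0,1]$. By (5), the coordinates of $\Gamma_P$ are

$$y_g=\tilde\gamma_g+\big(\text{a polynomial in the }\tilde\gamma_{g'}\text{ with }|g'|<|g|\big).$$

These polynomials depend on neither $n$ nor $P$. They define a bijection with Jacobian one. Hence $y$ has a density $\varphi_P$ that does not depend on $n$.

We use a standard fact twice: the images of a fixed density under affine maps that tend to the identity converge to it in $L^1$. It follows by approximating the density with continuous functions of compact support.

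First, replacing $P$ by $P''$ rescales each $\tilde\gamma_g$ by a factor tending to one. So $\varphi_{P''}\to\varphi_P$ in $L^1$. Second, multiplication by $I+N$ acts as

$$\Gamma-I\ \longmapsto\ (\Gamma-I)+N+(\Gamma-I)N.$$

By Lemma 2(a), this affine map moves $y$ by at most $\tau(1+\|y\|_1)$, so it tends to the identity. Both limits are uniform in $N$. The triangle inequality now proves (7).

**Second step: Many groups have distributions in $\mathcal B_n$.** By Lemma 2(b), each other group independently has its distribution in $\mathcal B_n$ with probability at least

$$c\,\tau^D\prod_j\max\{\theta^j,m^{-1/2}\}^{d_j}\ge n^{-\Psi(\beta',\mu)-o(1)}.$$

Let $q=\lfloor\min\{\log n,\epsilon_n^{-1/2}\}\rfloor$, which tends to infinity. Since $\Psi(\beta',\mu)<1$, there are at least $q-1$ such groups with probability tending to one.

**Third step: The leakage vanishes.** Fix $\mathbf P$ and $q-1$ such groups. Let $\mathbf S=(S_1,\dots,S_q)$ list their reports and that of Group 1 in uniformly random order. Let $X=X_u(k)$, for any member $u$ of Group 1 and any $k$. The observation $\mathbf Y$ can be generated from $\mathbf S$ and independent randomness. So $\mathbb I(X;\mathbf Y)\le\mathbb I(X;\mathbf S)$.

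Suppose first that all $q$ groups have law $P$. Then the $S_j$ are i.i.d. and independent of the random order. Let $\pi(x\mid S)$ be the conditional law of $X$ given that Group 1 reports $S$. We have

$$\mathbb P(X=x\mid\mathbf S)=\frac1q\sum_{j=1}^q\pi(x\mid S_j).$$

This average has mean $\mathbb P(X=x)$ and variance at most $1/q$. By (7), restoring the true laws changes the joint law of $(X,\mathbf S)$ by at most $q\epsilon_n$ in total variation. Hence

$$\mathbb E\sum_x\big|\mathbb P(X=x\mid\mathbf S)-\mathbb P(X=x)\big|=O(q^{-1/2}+q\epsilon_n)\to0.$$

Relative entropy is at most the chi-square divergence. So $\mathbb I(X;\mathbf S)$ is at most the left side divided by $\min_x\mathbb P(X=x)$. It therefore vanishes, uniformly in $u$ and $k$.

The leakage never exceeds $\log r$, so bounded convergence allows us to average over $\mathbf P$. By symmetry, the same bound holds for every group. ∎

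## V. Limits of Independent Obfuscation

Users who act alone and are weakly dependent rarely alter the same data point, except at times that the adversary can predict. The following form of hypercontractivity makes this precise.

**Lemma 6.** For every $p\in(1,2]$, the uniform law on $\mathcal X^s$ has a neighborhood in which the following holds. For all $m$ and all nonnegative functions $\psi_u$,

$$\mathbb E\prod_{u=1}^s\psi_u(\mathbf X_u)\le\prod_{u=1}^s\big(\mathbb E\,\psi_u(\mathbf X_u)^p\big)^{1/p}.$$

*Proof.* Let $m=1$. We may normalize so that $\mathbb E\psi_u=1$. Then $0\le\psi_u\le C$. Put $\Sigma=\sum_u\|\psi_u-1\|_\infty^2$, and expand the left side in the centered functions $\psi_u-1$. The linear terms vanish. The terms of degree at least two would vanish under the product $P^\times$ of the marginals. So the left side is at most $1+C\|P-P^\times\|_1\Sigma$.

Since $y^p$ is strongly convex on $[0,C]$, the right side is at least $1+c\Sigma$. The inequality therefore holds when $P$ is close enough to uniform.

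For general $m$, condition on the last sample and apply the induction hypothesis. Then apply the case $m=1$ to the conditional $p$-norms. ∎

**Theorem 2.** For the model of Section II, let $\beta,\mu\in(0,\infty)$. Suppose that

- $m\ge n^\mu$;
- the obfuscation is independent, with $a_n\le n^{-\beta}$;
- $\Psi(\beta,\mu)>1$.

Then there is a set $\mathcal O$ of positive volume, depending only on $r,s,\beta,\mu$, with the following property. Among the users whose group has $P_i\in\mathcal O$, the adversary identifies the traces of all but $o(n)$ in expectation. Moreover,

$$\liminf_{n\to\infty}\frac1{nm}\sum_{u,k}\mathbb I(X_u(k);\mathbf Y\mid\mathbf P)>0,$$

so the users do not have perfect privacy.

**Discussion 3:** The theorem covers noncausal mechanisms that depend on all of $\mathbf P$, so such knowledge cannot improve the exponent. A shared secret can improve it. Suppose a group secretly draws a uniform point $R$ of the simplex, and replaces each joint sample by a sample of $R$ with probability $a$. Its reports are i.i.d. with law $(1-a)P+aR$, which is uniform on a copy of the simplex scaled by $a$. Distributions within distance $a/\log n$ are then indistinguishable. The last two steps of the proof of Theorem 1 give perfect privacy for $a=n^{-\beta}$ with $\beta<1/D$. For $s\geq3$ we have $1/D>1/D^\star$.

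*Proof.* Choose $p\in(1,2]$ with $\Psi(\beta/p,\mu)>1$. Take a closed $\ell_1$ ball around the uniform law on which Lemma 6 holds and all probabilities are at least $r^{-s}/2$. Let $\mathcal O$ consist of the laws in this ball for which every two-user marginal is at $\ell_1$ distance at least $2\kappa$ from the product of its marginals. For small $\kappa>0$, this set has positive volume. It is compact and invariant under permutations of the users. Put

$$\bar a=n^{-\beta}\log n,\qquad\lambda=\bar a^{1/p}\log n,\qquad\nu=n^{-\mu/2}\log n,\qquad\mathcal K_P=\mathcal K_P(\lambda,\nu).$$

Let $\mathcal I_i$ be the set of times $k$ at which every member $u$ of group $i$ satisfies $\mathbb P(Z_u(k)\ne X_u(k)\mid\mathbf P)\le\bar a$. The adversary knows these sets. We call group $i$

- *regular* if $|\mathcal I_i|\ge3m/4$;
- a *target* if it is regular and $P_i\in\mathcal O$;
- *quiet* if each member actually changes at most $\bar am$ data points.

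By Markov's inequality, the expected number of groups that are not regular or not quiet is $O(n/\log n)$.

**First step: Locating the type of a target.** Condition on $\mathbf P$, and let $i$ be a target with law $P$. We claim that, with probability $1-o(1)$ uniformly in $\mathbf P$ and $i$,

$$\text{for every target }j,\text{ the type of the reports of group }i\text{ over }\mathcal I_i\cap\mathcal I_j\text{ lies in }P+\mathcal K_P. \tag{8}$$

The point mass at the group's report at time $k$ equals $\sum_{A\subseteq[s]}\Theta_A(k)$, where

$$\Theta_A(k)=\bigotimes_{u\in A}\big(e_{Z_u(k)}-e_{X_u(k)}\big)\otimes e_{X_{A^c}(k)}.$$

Fix $A$, and condition on the full inputs and outputs of the users in $A$. Since the obfuscation is independent, the variables $X_{A^c}(k)$ remain independent over time, with laws $P(\cdot\mid X_A(k))$.

For $A=\emptyset$, the mean of $\Theta_A(k)$ is $P$. For $A\neq\emptyset$, the vector $\Theta_A(k)$ is zero unless every user in $A$ changes slot $k$. In that case, (1) shows that its conditional mean is $M^gP/P_A(X_A(k))$ for a move $g$ with support $A$.

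Each set $\mathcal I_i\cap\mathcal I_j$ has at least $m/2$ elements. Apply Hoeffding's inequality to every $A$ and $j$. Except with probability $O(n)\exp(-c\log^2n)$, each type in (8) equals $P+N_jP+z_j$, where $\|z_j\|_1\le\nu$ and

$$\|N_j\|_\lambda\le\frac Cm\sum_{A\ne\emptyset}\lambda^{-|A|}\,\big|\{k\in\mathcal I_i:\text{all users in }A\text{ change slot }k\}\big|. \tag{9}$$

The right side does not depend on $j$. For $k\in\mathcal I_i$, apply Lemma 6 with $\psi_u=\mathbb P(Z_u(k)\ne X_u(k)\mid\mathbf X_u)$ for $u\in A$, and $\psi_u=1$ otherwise. It shows that all users in $A$ change slot $k$ with probability at most $\bar a^{|A|/p}$. So the right side of (9) has mean $O(1/\log n)$. Markov's inequality proves (8).

**Second step: Reconstructing the groups.** By Hoeffding's inequality and a union bound, the following hold with probability tending to one.

- The type of every group's true data is within $\nu$ of its law, both over $[m]$ and over $\mathcal I_j$ for every target $j$.
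- For users $u,v$ in different groups, the joint type of $(\mathbf X_u,\mathbf Z_v)$ is within $\nu$ of a product distribution. To see this, condition on $\mathbf P$ and $\mathbf Z_v$.

The adversary joins two traces if their joint type is at distance more than $\kappa$ from the product of its marginals. For large $n$, no trace of a quiet group is joined to a trace of another group, and every quiet target forms a clique.

A component of size $s$ is therefore either a quiet group or a set of users from groups that are not quiet. The expected number of components of the second kind is $o(n)$.

**Third step: Identifying the targets.** Say that an ordering of a component of size $s$ *fits* target $j$ if its type over $\mathcal I_j\cap\mathcal I_{j'}$ lies in $P_j+\mathcal K_{P_j}$ for every target $j'$. If exactly one pair of an ordering and a target fits, the adversary labels the component with that pair.

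Let $i$ be a quiet target that satisfies (8). Its true ordering fits $i$. Suppose another pair, with target $j$, also fits. Apply Lemma 2(c) to the type over $\mathcal I_i\cap\mathcal I_j$. It gives

$$P_j^\sigma\in P_i+C\mathcal K_{P_i},$$

where $P_j^\sigma$ is $P_j$ with its coordinates permuted by some $\sigma$, and $(j,\sigma)\ne(i,\mathrm{id})$. By Lemma 2(b), the probability over $\mathbf P$ that this inclusion holds for some $j\ne i$ is at most

$$Cn\prod_{t=1}^s\max\{\lambda^t,\nu\}^{d_t}=n^{1-\Psi(\beta/p,\mu)+o(1)}\to0.$$

For $j=i$, the inclusion forces $\|P_i^\sigma-P_i\|_1=O(\lambda+\nu)$, which also has vanishing probability. So all but $o(n)$ targets are labeled correctly, in expectation.

Now suppose a quiet group with $P_i\notin\mathcal O$ receives a label $j$. Its type over $\mathcal I_j$ shows that $P_i$ is within $O(\bar a+\lambda+\nu)$ of $\mathcal O$. This has vanishing probability, since $\mathcal O$ is closed. Every other wrong label comes from a target already counted, a group that is not regular, or a component of the second kind. Hence the expected number of wrong labels is $o(n)$.

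The adversary assigns to each target the component that bears its label, if there is exactly one. A wrong label spoils at most one target. This proves the identification claim.

Finally, the adversary estimates $X_u(k)$ by the $k$th symbol of the assigned trace. Among users with $P_i\in\mathcal O$, the expected number of errors is at most $o(nm)+nma_n=o(nm)$. These users form a positive expected fraction of the population, and their data points have entropy bounded below. Fano's inequality and the concavity of binary entropy give the lower bound on the average leakage. ∎

## VI. Impact of Memory on Privacy

In the independent obfuscation of [1], [2], each user draws a symmetric channel once and applies it to every data point. For groups of three or more, this fails against our adversary even if arbitrary channels are allowed.

**Theorem 3.** For the model of Section II with $s\ge3$, suppose that

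- each user privately draws an $r\times r$ channel, independently of the data given $\mathbf P$, and applies it memorylessly;
- all off-diagonal entries of these channels are at most $\varepsilon_n$, where $\varepsilon_n\to0$;
- $m\ge n^\mu$ for some $\mu>2/(D-sr(r-1))$.

Then each user has no privacy at any given time $k$.

*Proof.* By symmetry, consider Group 1. Let $\nu=n^{-\mu/2}\log n$, and let $\mathcal W$ be the set of tensor products of $s$ allowed channels. Given $\mathbf P$ and the channels, every ordered $s$-tuple of traces is i.i.d. over time. By Hoeffding's inequality, with probability tending to one, all these tuples have types within $\nu$ of their laws.

The adversary looks for an ordered tuple of distinct traces whose type is within $\nu$ of $\mathcal WP_1$. The true tuple qualifies. Any qualifying tuple has a law within $o(1)$ of $P_1$. Almost surely, $P_1$ has no independent pair of coordinates and is fixed by no nontrivial permutation. For large $n$, this excludes tuples that mix groups, as well as wrong orderings of Group 1.

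If an ordering of a group $j\ne1$ qualifies, then some $P_j^\sigma$ is within $O(\nu)$ of

$$\{W'^{-1}WP_1:\ W,W'\in\mathcal W\}.$$

Each of the $s$ factors of $W'^{-1}W$ is a bounded matrix with column sums one. So this set lies in a Lipschitz image of a cube of dimension $sr(r-1)$. Its $O(\nu)$-neighborhood has volume $O(\nu^{D-sr(r-1)})=o(1/n)$. A union bound over $j$ and $\sigma$ excludes all other groups with probability tending to one.

The adversary thus finds $\mathbf Z_u$ for each member $u$ of Group 1. Finally, $Z_u(k)=X_u(k)$ with probability at least $1-r\varepsilon_n$. ∎

## VII. Conclusion

For groups of a fixed size with i.i.d. data and randomly drawn joint distributions, dependent users can reach perfect privacy with vanishing noise and without collaboration. This holds for traces of any length and for an adversary who knows every joint distribution. The boundary of perfect privacy under independent obfuscation is $\Psi(\beta,\mu)=1$, and an oblivious causal mechanism reaches every point with $\Psi(\beta,\mu)<1$.

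The results are asymptotic, and we have not optimized the constants or the cost of sampling from (3). Beyond the boundary, Theorem 2 exposes weakly dependent groups. Strongly dependent groups may manage with less noise, and their exact exponent remains open. Markov data and growing group sizes are also left open.

## References

[1] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy of dependent users against statistical matching," *IEEE Trans. Inf. Theory*, 2020; arXiv:1806.11108.

[2] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Matching anonymized and obfuscated time series to users' profiles," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[3] Z. Montazeri, A. Houmansadr, and H. Pishro-Nik, "Achieving perfect location privacy in wireless devices using anonymization," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 11, 2017.

[4] F. M. Naini, J. Unnikrishnan, P. Thiran, and M. Vetterli, "Where you are is who you are: User identification by matching statistics," *IEEE Trans. Inf. Forensics Security*, vol. 11, no. 2, 2016.

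[5] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy against statistical matching: Inter-user correlation," in *Proc. IEEE ISIT*, 2018.

[6] N. Takbiri, R. Soltani, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic loss in privacy due to dependency in Gaussian traces," in *Proc. IEEE WCNC*, 2019.

[7] N. Takbiri, M. Chen, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic privacy loss due to time series matching of dependent users," arXiv:2007.06119.

[8] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[9] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[10] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," arXiv:1505.00769.

[11] T. Berg, O. Shayevitz, Y.-H. Kim, and L. Wang, "Distributed source simulation with no communication," arXiv:1906.06970.

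[12] Z. Lin, S. Wang, V. Sekar, and G. Fanti, "Summary statistic privacy in data sharing," arXiv:2303.02014.

[13] J. von Neumann, "Various techniques used in connection with random digits," *Nat. Bur. Standards Appl. Math. Ser.*, vol. 12, 1951.

[14] A. G. Konheim and B. Weiss, "An occupancy discipline and applications," *SIAM J. Appl. Math.*, vol. 14, 1966.

[15] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[16] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[17] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.
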